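\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{}
\renewcommand{\theassumption}{(A\arabic{assumption})}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\BF}{\widehat{\mathrm{BF}}_{10}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\var}{Var}

\title{A Sharp Dimension Threshold for the Plug-in\\ Bayesian Test of a Functional Mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berrendero, Co\'in and Cuevas test whether a Gaussian process has zero mean by modeling the mean as a sum of $p$ kernel sections at random time instants, and plugging an estimated covariance into the Bayes factor. We ask how large $p$ may be before this substitution makes the test reject a true null hypothesis. For $n$ curves of smoothness $\nu$ and the empirical covariance, the critical order is $n/\log n$ if $\nu<1/2$ and $n^{2\nu}$ if $\nu\ge 1/2$. For every $\nu\neq1/2$ we find the limit of the normalized log Bayes factor in closed form, and hence the exact critical constant. For rough curves the failure comes from a first-order transition, at which the posterior time instants arrange themselves in close pairs. One consequence is that a Poisson prior on $p$ gives a consistent test if and only if the curves are at least as smooth as Brownian motion. The shrinkage estimator recommended for the test removes the threshold when $\nu>1/2$, but leaves it unchanged when $\nu<1/2$.
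\end{abstract}

\section{Introduction}

Inference on the mean of functional data almost always involves an unknown covariance function. The usual remedy is to estimate it and then treat it as known. This is harmless for statistics that use a fixed number of features of the curves. It is less clearly so for a Bayesian procedure that averages over features of every dimension, because the empirical covariance of $n$ curves has rank less than $n$.

The test of \citet{bcc} is such a procedure. To decide between $H_0:\mu\equiv0$ and $H_1:\mu\not\equiv0$ for a Gaussian process with covariance $K$, they write the mean under $H_1$ as $\sum_{j=1}^p\beta_jK(t_j,\cdot)$ and put priors on the coefficients, the time instants and the dimension $p$. They prove that a uniformly consistent estimator of $K$ preserves their contraction rates. Their result under $H_0$ needs a fixed bound $P_{\max}$ on $p$ and separated instants, whereas their near-optimal rate under $H_1$ needs a prior that charges every $p$. This raises a question: \emph{how many kernel sections can the plug-in test afford?}

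We answer it in terms of the smoothness $\nu$ of the curves, which is the Hurst index of a fractional Brownian motion or the order of a Mat\'ern kernel. The critical order is
\[
p_n^*=\begin{cases} n/\log n,&\nu<1/2,\\ n^{2\nu},&\nu\ge1/2.\end{cases}
\]
For $\nu\ne1/2$ we obtain an explicit constant $x^*$ with the following property. If $p$ is uniform on $\{1,\dots,P_{\max}\}$ and $P_{\max}\sim xp_n^*$, then under $H_0$ the Bayes factor tends to zero for $x<x^*$ and to infinity for $x>x^*$. When $\nu<1/2$ the constant depends on $\nu$ alone:
\[
x^*=\frac{2\nu}{1-2\nu}\,u^*,\qquad\text{where } u^*>0 \text{ solves } e^{u}=1+(2+\nu)u .
\]
We also determine how fast the tail of a fixed prior on $p$ has to decay.

Bayes factors in growing dimension have been studied for linear models by \citet{berger} and \citet{moreno}. Bayesian tests for high-dimensional means avoid inverting a large covariance matrix through random projections \citep{zoh} or coordinatewise comparisons \citep{lee}. The effect of dimension on Hotelling's statistic and on its ridge version is analyzed by \citet{bai} and \citet{chen}. Those two papers treat a given set of variables, while here the Bayes factor integrates over a continuum of such sets and can be dominated by exponentially rare ones. This is closer to the maximal spurious correlation of \citet{fan}, whose limit theory concerns the regime in which the logarithm of the number of subsets is much smaller than $n$. Our transition occurs when it is proportional to $n$. To exhibit the relevant subsets we use the greedy encoder for sparse regression codes of \citet{vst}. To our knowledge, the only earlier null result for the present plug-in Bayes factor is the bounded-$p$ theorem of \citet{bcc}.

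\subsection{Preliminaries and Notation}

Let $X,X_1,\dots,X_n$ be i.i.d.\ centered Gaussian processes on $[0,1]$ with continuous paths and covariance $K$. Thus $\pp$ and $\E$ always refer to $H_0$, and the curves are fully observed. Let $\Hcal(K)$ be the reproducing kernel Hilbert space of $K$, with norm $\|\cdot\|_K$. For $\tau=(t_1,\dots,t_p)$ and $b=(\beta_1,\dots,\beta_p)'$ we put
\[
\mu_{\tau,b}=\sum_j\beta_jK(t_j,\cdot),\qquad \langle X,\mu_{\tau,b}\rangle_K=\sum_j\beta_jX(t_j),\qquad K_\tau=[K(t_j,t_k)]_{j,k=1}^p .
\]
We call the $t_j$ \emph{knots}. The Euclidean norm is $\|\cdot\|$, and $\preceq$ is the order of symmetric matrices. The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or $\tau$ and may change from line to line. An event holds \emph{w.h.p.}\ if its probability tends to one as $n\to\infty$.

\subsection{Organization of the Paper}

Section~\ref{sec:model} defines the Bayes factor and states the assumptions. Section~\ref{sec:theory} presents the results, and Section~\ref{sec:disc} discusses their scope. Appendix~\ref{app:aux} collects auxiliary estimates, and Appendix~\ref{app:proofs} gives the proofs.

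\section{The Plug-in Bayes Factor}\label{sec:model}

\subsection{Likelihood and Prior Distributions}

Given $H_1$ and $p$, the knots are i.i.d.\ uniform on $[0,1]$ and $b\sim\mathcal N_p(0,\eta^2I)$, with $\eta>0$ fixed. Sorting the knots gives the uniform prior on the ordered simplex. We write $\E_\tau$ for the prior expectation over the knots.

Let $\hat C$ be the empirical covariance, and set $m=n-1$ and $Z=\sqrt n\,\bar X_n$. An orthogonal transformation of the sample gives $\hat C(s,t)=m^{-1}\sum_{i=1}^mY_i(s)Y_i(t)$, where $Z,Y_1,\dots,Y_m$ are independent copies of $X$. Put $Z_\tau=(Z(t_j))_j$, $\hat C_\tau=[\hat C(t_j,t_k)]_{j,k}$ and $\hat\Lambda_\tau=n\hat C_\tau+\eta^{-2}I$. The plug-in marginal likelihood of \citet{bcc} is
\begin{equation}\label{eq:L}
\hat L_\tau=\eta^{-p}|\hat\Lambda_\tau|^{-1/2}\exp\Big\{\frac n2Z_\tau'\hat\Lambda_\tau^{-1}Z_\tau\Big\}=\exp\Big\{\frac{\hat Q_\tau-\hat D_\tau}2\Big\},
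\end{equation}
where, with $\zeta=1/(n\eta^2)$,
\[
\hat Q_\tau=Z_\tau'(\hat C_\tau+\zeta I)^{-1}Z_\tau,\qquad \hat D_\tau=\log\det(I+\hat C_\tau/\zeta).
\]
For a prior $\Pi(p)$ on the dimension, the plug-in Bayes factor is
\[
\BF=\sum_{p\ge1}\Pi(p)\hat B_{n,p},\qquad \hat B_{n,p}=\E_\tau\hat L_\tau .
\]
The posterior probability of $H_0$ tends to one exactly when $\BF\to0$. We write $Q_\tau$, $D_\tau$ and $B_{n,p}$ for the same quantities with $K$ in place of $\hat C$.

\subsection{Smoothness Assumptions}

Fix $\nu>0$, and set $\alpha=2\nu+1$ and $r=\lfloor\nu\rfloor+1$. The first two conditions say that the smoothness of the paths is at least $\nu$ and at most $\nu$, respectively. They are in force throughout.

\begin{assumption}\label{A1}
For every interval $I\subset[0,1]$ we have $\E\inf_P\sup_I|X-P|\le C|I|^\nu$, where $P$ ranges over the polynomials of degree less than $r$.
\end{assumption}

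\begin{assumption}\label{A2}
Every $f\in C_c^\infty(0,1)$ lies in $\Hcal(K)$, and $\|f\|_K^2\le C\int|\mathcal Ff(\omega)|^2(1+|\omega|)^{\alpha}d\omega$, where $\mathcal F$ is the Fourier transform.
\end{assumption}

The exact constants require one more condition on each side of $\nu=1/2$.

\begin{assumption}\label{A3}
If $\nu<1/2$, then $K$ is twice continuously differentiable off the diagonal of $(0,1)^2$, with $|\partial_s\partial_tK(s,t)|\le C|t-s|^{2\nu-2}$. If $\nu>1/2$, then the eigenvalues of the covariance operator on $L^2[0,1]$ satisfy $\lambda_i\sim\kappa i^{-\alpha}$ for some $\kappa>0$.
\end{assumption}

All three conditions hold for every fractional Brownian motion and every Mat\'ern process (see Appendix~\ref{app:examples}). Brownian motion and the Ornstein--Uhlenbeck process have $\nu=1/2$.

\section{Asymptotic Theory}\label{sec:theory}

\subsection{The Critical Order of the Dimension}

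The dimensions below a small multiple of $p_n^*$ are harmless, whatever their prior weights.

\begin{theorem}\label{th:small}
There exist $c_0,c>0$ such that $\sum_{p\le c_0p_n^*}\hat B_{n,p}=O_\pp(n^{-c})$.
\end{theorem}

In high dimensions, each section contributes spurious evidence of order $n^{1-2\nu}$.

\begin{theorem}\label{th:large}
There exist $c,C>0$ such that:
\begin{enumerate}
\item[(i)] W.h.p., $\log\hat L_\tau\le C(n+pn^{1-2\nu})$ simultaneously for all $p$ and $\tau$.
\item[(ii)] For every $p\ge C\max\{n,n^{2\nu}\}$, we have $\pp(\log\hat B_{n,p}\ge cpn^{1-2\nu})\ge1-Ce^{-cn}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The proof of Theorem~\ref{th:small} also gives $\sum_{p\ge1}B_{n,p}\to0$ in probability. The failures described below are therefore due entirely to the estimation of $K$.
\end{remark}

\subsection{Exact Limits at the Critical Order}

For $x>0$ define $\Phi(x)$ as follows. If $\nu<1/2$, let $\gamma=1/(2\nu)-1$ and
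\begin{equation}\label{eq:rough}
\Phi(x)=-\nu u+\tfrac12\big[e^u-1-(2-\nu)u\big]_+,\qquad u=\gamma x .
\end{equation}
If $\nu>1/2$, let
\begin{equation}\label{eq:smooth}
\Phi(x)=\tfrac12\big[e^u-1-u-2\nu(1-e^{-u})\big],\qquad e^u(1-e^{-u})^{\alpha}=\eta^2\kappa x\Big(\frac{\pi/\alpha}{\sin(\pi/\alpha)}\Big)^{\alpha}.
\end{equation}
In both cases $x\mapsto u$ is an increasing bijection of $(0,\infty)$. As a function of $u$, $\Phi$ is convex, starts at zero with negative slope, and tends to infinity. Hence it has a unique zero $x^*>0$, and it is negative on $(0,x^*)$ and positive on $(x^*,\infty)$.

\begin{theorem}\label{th:limit}
Suppose that $\nu\ne1/2$ and \ref{A3} holds. If $p_n/p_n^*\to x\in(0,\infty)$, then
\[
\frac1n\log\hat B_{n,p_n}\stackrel{\pp}{\longrightarrow}\Phi(x).
\]
Moreover, given $\epsilon>0$ and $0<x_0<x_1$, w.h.p.\ we have $n^{-1}\log\hat B_{n,p}\le\Phi(p/p_n^*)+\epsilon$ for all $p\in[x_0p_n^*,x_1p_n^*]$.
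\end{theorem}

The function \eqref{eq:rough} has a corner, and beyond it the posterior knots have a rigid geometry.

\begin{proposition}\label{pr:pairs}
In Theorem~\ref{th:limit}, let $\nu<1/2$ and $e^u-1>(2-\nu)u$. Fix $\epsilon>0$, and call a knot paired if one of its two adjacent gaps is shorter than $n^{-1/(2\nu)+\epsilon}$ and the other is longer than $n^{-1-\epsilon}$. Given $H_1$ and $p=p_n$, the plug-in posterior probability that at least $(1-\epsilon)p_n$ knots are paired tends to one in probability.
\end{proposition}

\begin{remark}
The terms of \eqref{eq:rough} can be read off from this geometry. Up to their own width, the pairs have about $e^{nu/2}$ possible positions, and the best position gives $\hat Q_\tau\approx n(e^u-1)$. It has prior mass about $e^{-nu}$ and $\hat D_\tau\approx\nu un$. For $\nu=1/4$, pairs form at $p\approx1.03\,n/\log n$ and the evidence changes sign at $p\approx1.45\,n/\log n$.
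\end{remark}

\subsection{Consequences for the Prior on the Dimension}

The limits in the next two results are in probability.

\begin{corollary}\label{co:cap}
Let $p$ be uniform on $\{1,\dots,P_n\}$. Suppose that $\nu\ne1/2$ and \ref{A3} holds. Then $\BF\to0$ if $\limsup P_n/p_n^*<x^*$, and $\BF\to\infty$ if $\liminf P_n/p_n^*>x^*$. For $\nu=1/2$ there are $c,C>0$ such that these limits hold if $P_n\le cn$ and if $P_n\ge Cn$, respectively.
\end{corollary}

\begin{corollary}\label{co:tail}
Let $\Pi(p)=e^{-h(p)}$ be a fixed prior. There exist $c,C>0$ such that:
\begin{enumerate}
\item[(i)] $\BF\to0$ in each of the following cases: $\nu>1/2$ and $\liminf h(p)/p>0$; $\nu=1/2$ and $\liminf h(p)/p>C$; $\nu<1/2$ and $\liminf h(p)/p^a>0$ for some $a>2-2\nu$.
\item[(ii)] $\BF\to\infty$ if $\nu\le1/2$ and $\limsup h(p)/p^{2-2\nu}<c$.
\item[(iii)] For every $\nu$, if $\liminf h(p)/p=0$ then w.h.p.\ $\BF=\infty$.
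\end{enumerate}
In particular, with a Poisson prior on $p-1$ the test is consistent under $H_0$ if and only if $\nu\ge1/2$.
\end{corollary}

Thus the critical exponent for priors $\Pi(p)\propto\exp(-p^a)$ is $a=\max\{1,2-2\nu\}$. Priors in this family with a larger exponent are consistent under $H_0$. They also meet the full support condition under which \citet[Section~3.2]{bcc} obtain near-optimal rates under $H_1$.

\subsection{On the Effect of Shrinkage}

\citet[Section~2.5]{bcc} regularize $\hat C$ on the observation grid by Oracle Approximating Shrinkage (OAS). As the grid becomes dense, their estimator at distinct knots becomes
\[
(1-\hat\rho)\hat C_\tau+\hat\rho\tr(\hat C)I,\qquad \hat\rho=\min\Big\{1,\frac{1+\tr^2(\hat C)/\tr(\hat C^2)}{n+1}\Big\},
\]
where the traces are those of operators on $L^2[0,1]$.

\begin{proposition}\label{pr:oas}
Use this matrix instead of $\hat C_\tau$ in \eqref{eq:L}. If $\nu>1/2$, then $\BF\to0$ in probability for every sequence of priors on $p$. If $\nu<1/2$, then Theorem~\ref{th:limit} and Corollaries~\ref{co:cap} and~\ref{co:tail} remain true, with the same $\Phi$ and $x^*$.
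\end{proposition}

\section{Discussion}\label{sec:disc}

Uniform consistency of a covariance estimator does not justify its use in a Bayes factor of unbounded dimension. For smooth curves the damage is done by typical knots, and only when $p$ is much larger than $n$. A small ridge then suffices as a cure. For rough curves it is done by rare paired configurations with $p=o(n)$, for which $\hat C_\tau$ is still invertible, and the same ridge does not move the threshold.

The results have three limitations. At $\nu=1/2$ we have located the transition only up to constants. The curves are fully observed, and a grid coarser than $n^{-1/(2\nu)}$ cannot contain the pairs of Proposition~\ref{pr:pairs}. Lastly, our estimates for $\nu<1/2$ converge only at logarithmic speed, so $x^*$ should not be used as a numerical rule for small samples. Nothing here conflicts with the use of a small fixed $P_{\max}$.

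\appendix

\section{Auxiliary Results}\label{app:aux}

Let $W(t)=(Z(t),Y_1(t),\dots,Y_m(t))'\in\R^n$. We index its coordinates from $0$ and denote the first basis vector by $e_0$. For $\mu=\mu_{\tau,b}$ write $W[\mu]=\sum_j\beta_jW(t_j)=(z(\mu),y(\mu))$ and $\hat v(\mu)=\|y(\mu)\|^2/m=b'\hat C_\tau b$. Then
\begin{equation}\label{eq:var}
\hat Q_\tau=\sup_{b\ne0}\frac{z(\mu_{\tau,b})^2}{\hat v(\mu_{\tau,b})+\zeta\|b\|^2},\qquad Q_\tau=\sup_{\mu\in T_\tau}z(\mu)^2,
\end{equation}
where $T_\tau=\{\mu_{\tau,b}:\|\mu_{\tau,b}\|_K^2+\zeta\|b\|^2\le1\}$. For a set $T$ of finite sums of sections, let $w(T)=\E\sup_{\mu\in T}|\langle X,\mu\rangle_K|$. The \emph{$k$-cells} are the $k$ intervals of length $1/k$ that partition $[0,1]$.

\subsection{Results from the Literature}

We use the following facts, together with the standard inequalities of Hoeffding, Bernstein and McDiarmid and Gaussian concentration.

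\begin{enumerate}
\item[(F1)] If $\|\mu\|_K\le\varrho$ on $T$, then with probability at least $1-2e^{-t^2}$,
\[
\sup_{\mu\in T}\Big(|z(\mu)|+\sqrt m\,\big|\sqrt{\hat v(\mu)}-\|\mu\|_K\big|\Big)\le C(w(T)+t\varrho).
\]
This is Theorem~1.4 of \citet{liaw}, applied to finite subsets of $T$, combined with Gaussian concentration for $z$.
\item[(F2)] Closed symmetric convex sets are positively correlated under a centered Gaussian measure \citep{royen}.
\item[(F3)] The set $T$ contains a $\delta$-net with at most $\exp(Cw(T)^2/\delta^2)$ points (Sudakov's inequality). An $n\times d$ standard Gaussian matrix has norm greater than $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$. See \citet[Chapter~7]{vershynin}.
\item[(F4)] If independent positive semidefinite $n\times n$ matrices have norms at most $\varrho$ and their sum has mean $I$, then for $0<\epsilon<1$ the sum lies between $(1-\epsilon)I$ and $(1+\epsilon)I$ with probability at least $1-2ne^{-\epsilon^2/(3\varrho)}$ \citep{tropp}.
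\item[(F5)] Let $g_i$ be independent standard Gaussian vectors in $\R^n$. Suppose that the $\ell_i\ge0$ are bounded and $n^{-1}\sum_i\delta_{\ell_i}$ converges weakly to a finite measure $\varpi$. Then $n^{-1}\tr(I+n^{-1}\sum_i\ell_ig_ig_i')^{-1}$ converges in probability to the solution $s\in(0,1]$ of $1-s=\int s\ell(1+s\ell)^{-1}\varpi(d\ell)$ \citep{mp}.
\end{enumerate}

\subsection{Eigenvalues and Widths}

Fix $\psi\in C_c^\infty(0,1)$ with $\psi=1$ on $[1/3,2/3]$, and let $\psi_I$ be its affine copy on an interval $I$.

\begin{lemma}\label{le:eig}
\begin{enumerate}
\item[(i)] For any family of nonoverlapping intervals $I\subset[0,1]$ of common length $h$, we have $\|\mu_{\tau,b}\|_K^2\ge ch^{2\nu}\sum_I\big(\sum_j\beta_j\psi_I(t_j)\big)^2$.
\item[(ii)] The $i$-th largest eigenvalue of $K_\tau$ is at most $Cpi^{-\alpha}$.
\item[(iii)] If $J$ of the $k$-cells, other than the first and the last, contain at least $\rho$ knots each, then at least $J/3$ eigenvalues of $K_\tau$ exceed $c\rho k^{-2\nu}$.
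\item[(iv)] If $16\le k\le p/16$, then with prior probability at least $1-e^{-p/16}$, at least $k/24$ eigenvalues of $K_\tau$ exceed $cpk^{-\alpha}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The squared Sobolev norm of integer order $l$ of $f=\sum_Ia_I\psi_I$ is at most $Ch^{1-2l}\|a\|^2$. Interpolation and \ref{A2} give $\|f\|_K^2\le Ch^{-2\nu}\|a\|^2$. Now use $\sum_j\beta_jf(t_j)\le\|\mu_{\tau,b}\|_K\|f\|_K$ and optimize over $a$.

(ii) Let $\mathcal LX$ be the piecewise polynomial that interpolates $X$ at $r$ equispaced nodes in each $k$-cell $I$. By \ref{A1} and Lebesgue's lemma,
\begin{equation}\label{eq:interp}
\E\sup_I|X-\mathcal LX|\le Ck^{-\nu}.
\end{equation}
The vector $(\mathcal LX(t_j))_j$ lies in a fixed subspace of dimension at most $rk$. So the eigenvalues of $K_\tau$ after the first $rk$ sum to at most $Cpk^{-2\nu}$. Together with $\tr K_\tau\le Cp$, this proves the claim.

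(iii) Keep at least $J/3$ of the cells, with indices congruent modulo $3$, and apply (i) to their triples $I$. The vectors $(\psi_I(t_j))_j$ are orthogonal and have squared norm at least $\rho$.

(iv) If fewer than $k/4$ cells contain at least $p/(2k)$ knots each, then some union of at most $k/4$ cells contains at least $p/2$ knots. By Hoeffding's inequality this has probability at most $2^ke^{-p/8}\le e^{-p/16}$. Otherwise (iii) applies with $J\ge k/8$.
\end{proof}

The next proof combines a small ball bound with Gaussian concentration, an idea familiar from \citet{kuelbs}.

\begin{lemma}\label{le:width}
Let $T(k,q,L)$ be the set of all $\mu_{\tau,b}$, of any dimension, with $\|\mu_{\tau,b}\|_K\le1$, $\sum_j|\beta_j|\le L$ and knots in at most $q\le k$ of the $k$-cells. Then
\[
w(T(k,q,L))\le C\sqrt{q\log(ek/q)}+CLk^{-\nu}.
\]
\end{lemma}

\begin{proof}
Fix $q$ cells, and restrict all suprema to knots in them. Write $X=X^0+R$, where $X^0$ is the conditional mean of $X$ given its values at the $rq$ interpolation nodes of these cells. Then $\sum_j\beta_jX^0(t_j)=\langle X,P\mu_{\tau,b}\rangle_K$ for an orthogonal projection $P$ of rank at most $rq$. So $X^0$ contributes at most $\sqrt{rq}$.

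The process $R$ vanishes at the nodes and is independent of $X^0$. By Jensen's inequality and \eqref{eq:interp}, $\E\sup_I|R|\le Ck^{-\nu}$ on each chosen cell. By Markov's inequality and (F2), $|R|\le2Ck^{-\nu}$ on all of them with probability at least $2^{-q}$. On that event $F:=\sup\sum_j\beta_jR(t_j)\le2CLk^{-\nu}$. Each variable in this supremum has variance at most one, so $\pp(F\le\E F-t)\le e^{-t^2/2}$. Hence $\E F\le2CLk^{-\nu}+\sqrt{2q\log2}$. By concentration again, maximizing over the choice of the cells adds at most $\{2\log\binom kq\}^{1/2}$.
\end{proof}

Define
\[
k_p=(np)^{1/\alpha},\qquad \phi_p=p\log(1+k_p/p).
\]
The sequence $\phi_p$ is increasing, with $(\log2)\min\{p,k_p\}\le\phi_p\le\min\{k_p,\,p\log(1+n)\}$. In particular $\phi_p\ge c(\log n+p^{1/\alpha})$, and so for each $\sigma>0$,
\begin{equation}\label{eq:sum}
\sum_{p\ge1}e^{-\sigma\phi_p}=O(n^{-c\sigma}).
\end{equation}

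\begin{lemma}\label{le:occam}
Let $T_p$ be the union of the sets $T_\tau$ over $\tau\in[0,1]^p$. Then $w(T_p)^2\le C\phi_p$. Moreover, there is $c_1>0$ such that for each $\sigma\in(0,1]$, all large $n$ and all $p$,
\[
\E_\tau\det(I+\sigma K_\tau/\zeta)^{-1/2}\le\exp(-c_1\sigma^{1/\alpha}\phi_p).
\]
\end{lemma}

\begin{proof}
On $T_p$ we have $\sum_j|\beta_j|\le\eta\sqrt{np}$. If $p\le k_p$, which means $p\le n^{1/(2\nu)}$, apply Lemma~\ref{le:width} with $k=\lceil n^{1/(2\nu)}\rceil$ and $q=p$, noting that $n^{1/(2\nu)}/p=(k_p/p)^{\alpha/(2\nu)}$. Otherwise apply it with $k=q=\lceil k_p\rceil$. This gives the first claim.

For the second we may treat $n$ as a real parameter. By concavity, replacing $n$ by $\sigma n$ multiplies $\phi_p$ by at least $\sigma^{1/\alpha}$, so it is enough to take $\sigma=1$. Let $\theta=k_p/p$, and let $C_0$ be a large constant.

If $\theta\ge C_0$, take $k=\lceil k_p\rceil$, so that $nk^{-2\nu}\ge c\theta$. Let $J$ be the number of occupied $k$-cells other than the first and the last. Lemma~\ref{le:eig}(iii) gives $e^{-D_\tau/2}\le(1+c\theta)^{-J/6}$. When the knots are drawn one by one, each fails to increase $J$ with conditional probability at most $(p+1)/k\le2/\theta$. Thus
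\[
\E_\tau e^{-D_\tau/2}\le\big(2/\theta+(1+c\theta)^{-1/6}\big)^p\le(1+\theta)^{-p/7}=e^{-\phi_p/7}.
\]
If $\theta<C_0$, take $k=\lfloor k_p/(16C_0)\rfloor$. Then $16\le k\le p/16$ for large $n$, and $npk^{-\alpha}\ge1$. Lemma~\ref{le:eig}(iv) gives $\E_\tau e^{-D_\tau/2}\le e^{-p/16}+e^{-ck}$, which is at most $e^{-c_1\phi_p}$ for large $n$.
\end{proof}

Lastly, expand $\det(I+\hat C_\tau/\zeta)$ in principal minors. A principal minor of $\hat C_\tau$ of order $j$ has mean $m(m-1)\cdots(m-j+1)/m^j$ times the corresponding minor of $K_\tau$. Hence $\E e^{\hat D_\tau}\le e^{D_\tau}$, and for each fixed $\tau$,
\begin{equation}\label{eq:det}
\pp(\hat D_\tau>D_\tau+t)\le e^{-t}.
\end{equation}

\subsection{Verification of the Assumptions}\label{app:examples}

Mat\'ern processes and fractional Brownian motions have spectral densities comparable to $(1+|\omega|)^{-\alpha}$ and $|\omega|^{-\alpha}$, respectively. The spectral representation of $\Hcal(K)$ then gives \ref{A2}. For \ref{A1}, split the process at the frequency $1/|I|$. The $r$-th derivative of the low-frequency part has standard deviation at most $C|I|^{\nu-r}$, so Taylor's formula handles that part. The increments of the other part have standard deviation at most $C|I|^\nu(|t-s|/|I|)^{\theta}$ for $\theta=\min\{\nu,1\}/2$, so Dudley's entropy bound handles it. In \ref{A3}, the derivative bound follows from the explicit kernels, and the eigenvalue asymptotics are due to \citet{widom} and \citet{bronski}.

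\section{Proofs}\label{app:proofs}

\subsection{The Critical Order of the Dimension}

\subsubsection{Proof of Theorem~\ref{th:small}}

\begin{proof}
Apply (F1) to each $T_p$ with $t^2=\phi_p$. By Lemma~\ref{le:occam} and \eqref{eq:sum}, w.h.p.\ we have, for all $p$,
\begin{equation}\label{eq:event}
\sup_\tau Q_\tau\le C_1\phi_p,\qquad \sup_{\mu\in T_p}\big|\sqrt{\hat v(\mu)}-\|\mu\|_K\big|\le C\sqrt{\phi_p/n}.
\end{equation}
For $p\le c_0p_n^*$ we have $\phi_p/n\le\max\{c_0^{1/\alpha},2c_0\}$. Given $\delta\in(0,1/2)$, we can therefore choose $c_0$ so that \eqref{eq:event} implies $\hat C_\tau+\zeta I\succeq(1-\delta)(K_\tau+\zeta I)$ for all these $p$ and all $\tau$.

It follows that $\hat Q_\tau\le(1+2\delta)Q_\tau$. Let $\ell_i$ be the eigenvalues of $K_\tau/\zeta$, so that $\ell_i\le C(k_p/i)^\alpha$ by Lemma~\ref{le:eig}(ii). The $i$-th eigenvalue of $I+\hat C_\tau/\zeta$ is at least $\max\{1,(1-\delta)(1+\ell_i)\}$, whence
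\[
D_\tau-\hat D_\tau\le\sum_{i\le p}\min\{\ell_i,2\delta\}\le C\delta^{2\nu/\alpha}\min\{p,k_p\}\le C\delta^{2\nu/\alpha}\phi_p .
\]
Fix $\sigma\in(0,1)$ with $c_1\sigma^{1/\alpha}\ge(C_1/2+2)\sigma$. If $\delta$ is small enough, then on the event \eqref{eq:event},
\[
\hat B_{n,p}\le e^{(C_1/2+1)\sigma\phi_p}\,\E_\tau e^{\{(1-\sigma)Q_\tau-D_\tau\}/2}.
\]
The variable $Q_\tau$ is a sum of independent $\chi_1^2$ variables with weights $\ell_i/(1+\ell_i)$. Thus $\E e^{\{(1-\sigma)Q_\tau-D_\tau\}/2}=\prod_i(1+\sigma\ell_i)^{-1/2}$. By Lemma~\ref{le:occam}, the right-hand side of the last display has mean at most $e^{-\sigma\phi_p}$. We conclude by \eqref{eq:sum} and Markov's inequality. The same bound holds for $B_{n,p}$ with no restriction on $p$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:large}}

\begin{proof}
(i) Let $k=\lceil\epsilon n\rceil$ and $L=k^{\nu+1/2}$, so that $w(T(k,k,L))\le C\sqrt k$. For small $\epsilon$, (F1) with $t^2=k$ shows that w.h.p.\ $|z(\mu)|\le\sqrt n$ and $\sqrt{\hat v(\mu)}\ge\|\mu\|_K-1/2$ on this set. Given any $\mu=\mu_{\tau,b}$, apply these bounds to $\mu/s$, where $s=\max\{\|\mu\|_K,\sum_j|\beta_j|/L\}$. If $s=\|\mu\|_K$, the second bound gives $s\le2\sqrt{\hat v(\mu)}$. So in either case
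\[
z(\mu)^2\le ns^2\le n\max\{4\hat v(\mu),\,p\|b\|^2/L^2\}.
\]
By \eqref{eq:var}, $\hat Q_\tau\le\max\{4n,\eta^2n^2p/L^2\}$. Since $\hat D_\tau\ge0$, this proves (i).

(ii) By Lemma~\ref{le:eig}(iv) with $k=48n$, on a set of $\tau$ of prior mass at least $1/2$ the matrix $K_\tau$ has $2n$ eigenvalues above $cpn^{-\alpha}$. Fix such a $\tau$. The span of the corresponding eigenvectors meets $\ker\hat C_\tau$ in a subspace $V$ of dimension at least $n$, which is independent of $Z$. If $P_V$ is the projection onto $V$, then $\hat Q_\tau\ge\|P_VZ_\tau\|^2/\zeta$. This is stochastically larger than $cpn^{-2\nu}\chi_n^2$.

On the other hand, $D_\tau\le\sum_i\log(1+C(k_p/i)^\alpha)\le Ck_p$. Write $p=xn^{2\nu}$, so that $k_p=nx^{1/\alpha}$. By \eqref{eq:det}, with probability at least $1-2e^{-cn}$ we have
\[
\hat Q_\tau-\hat D_\tau\ge n(cx-Cx^{1/\alpha}-1)\ge cxn/2,
\]
provided that $x$ is large. By Fubini's theorem and Markov's inequality, with probability at least $1-4e^{-cn}$ this holds on a set of $\tau$ of prior mass at least $1/4$. Integrating over that set proves (ii).
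\end{proof}

\subsection{Exact Limits for Rough Curves}

In this subsection $\nu<1/2$ and $p=xn/\log n$ with $x\in[x_0,x_1]$. We set $u=\gamma x$. All error terms are uniform in $x$, and constants may depend on $x_0$ and $x_1$. We repeatedly use that $p\log\log n=o(n)$.

\subsubsection{Proof of the Upper Bound in Theorem~\ref{th:limit}}

\begin{proof}
\emph{Step 1: types.} Order the knots, put $t_0=0$ and $t_{p+1}=1$, and let $d_j=t_j-t_{j-1}$. Set $\Gamma=\lceil\gamma\log n\rceil$, and let $a_j$ be $\lfloor-\log(nd_j)\rfloor$ truncated to $[0,\Gamma]$. Thus $d_j\le e^{-a_j}/n$ if $a_j>0$, and $d_j>e^{-a_j-1}/n$ if $a_j<\Gamma$. We call $a=(a_1,\dots,a_{p+1})$ the \emph{type} of $\tau$. There are $e^{o(n)}$ types, counting all values of $p$. Define
\[
A=\sum_{j=1}^pa_j,\qquad S=\sum_{j=1}^p(a_{j+1}-a_j)_+,\qquad s=2S/n .
\]
We have $S\le A+\Gamma$ and $S\le p\Gamma-A$. Therefore
\begin{equation}\label{eq:AS}
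A\ge ns/2-o(n),\qquad s\le u+o(1).
\end{equation}
The vector $(d_1,\dots,d_p)$ has density $p!$ on the simplex. If $p_0$ of the numbers $a_1,\dots,a_p$ vanish, the prior mass of the type is at most
\begin{equation}\label{eq:mass}
\frac{p!}{p_0!}\,n^{-(p-p_0)}e^{-A}\le e^{-A}.
\end{equation}

\emph{Step 2: the determinant.} Let $v_j=\var(X(t_j)\mid X(t_1),\dots,X(t_{j-1}))$. Writing a determinant as a product of conditional variances gives $D_\tau\ge\sum_j\log(1+v_j/\zeta)$. Lemma~\ref{le:eig}(i), with a single interval centered at $t_j$, gives $v_j\ge c\min\{d_j,1-t_j\}^{2\nu}$. Only $O(\log n)$ indices have both $a_j<\Gamma$ and $1-t_j<d_j$, because at each of them the distance to $1$ is at least halved from a value exceeding $e^{-\Gamma}/n$. Since $n^{1-2\nu}\ge ce^{2\nu\Gamma}$, we obtain
\begin{equation}\label{eq:Dlow}
D_\tau\ge2\nu(p\Gamma-A)-o(n).
\end{equation}

\emph{Step 3: each type splits into at most $e^{S+o(n)}$ classes of small width.} Let $a_j^*=\max\{a_j,a_{j+1}\}$ and $\rho_j=e^{-a_j^*}/n$. Round $t_j$ down to a multiple $\tilde t_j$ of $\rho_j/\log n$. A \emph{class} consists of all $\tau$ with a given type and a given $\tilde\tau=(\tilde t_j)_j$.

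To count the classes of a type, first specify the nondecreasing sequence $\lfloor nt_j\rfloor$, in at most $\binom{n+p}p=e^{o(n)}$ ways. Given this sequence and $\tilde t_{j-1}$ (with $\tilde t_0=0$), the knot $t_j$ is confined to an interval of length $2e^{-a_j}/n$. For $a_j=0$ this is clear. For $a_j>0$ it holds because both $d_j$ and $t_{j-1}-\tilde t_{j-1}$ are at most $e^{-a_j}/n$. So $\tilde t_j$ has at most $4e^{a_j^*-a_j}\log n$ possible values, and the product over $j$ is $e^{S+o(n)}$.

Next, every $\mu_{\tau,b}\in T_\tau$ satisfies
\begin{equation}\label{eq:coef}
\sum_j\beta_j^2\rho_j^{2\nu}\le C\log n .
\end{equation}
Indeed, a knot with $a_j^*=l<\Gamma$ is farther than $e^{-l-1}/n$ from the other knots and from the endpoints. By Lemma~\ref{le:eig}(i), the knots at each such level $l$ contribute at most $C$. The knots with $a_j^*=\Gamma$ contribute at most $\|b\|^2/n\le\eta^2$.

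Fix a class, and let $T$ be the union of its sets $T_\tau$. Let $P$ be the orthogonal projection onto the span of the $K(\tilde t_j,\cdot)$. Then $\mu_{\tau,b}=P\mu_{\tau,b}+(I-P)(\mu_{\tau,b}-\mu_{\tilde\tau,b})$, and applying $I-P$ does not increase $w$. Let $\Omega_j$ be the oscillation of $X$ on $[\tilde t_j,\tilde t_j+\rho_j/\log n]\cap[0,1]$. By Cauchy--Schwarz, \eqref{eq:coef} and \ref{A1},
\[
w(T)\le\sqrt p+C\sqrt{\log n}\,\Big(\sum_j\rho_j^{-2\nu}\E\Omega_j^2\Big)^{1/2}\le C\sqrt n\,(\log n)^{-\nu}.
\]

\emph{Step 4: uniform bounds.} By (F3), each such $T$ has a $(\log n)^{-\nu/2}$-net with $e^{o(n)}$ points. Thus a type has at most $e^{S+o(n)}$ net points, and all types together have at most $e^{Cn}$. Fix $\epsilon>0$. We claim that w.h.p.\ the following hold for every class, every $\mu\in T$ and its nearest net point $\mu_0$:
\begin{gather*}
z(\mu-\mu_0)^2/n+\hat v(\mu-\mu_0)=o(1),\\
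\hat v(\mu_0)\ge c\|\mu_0\|_K^2,\qquad z(\mu_0)^2\le n(e^{s+\epsilon}-1)\hat v(\mu_0).
\end{gather*}
Each follows from a union bound. For the first, apply (F1) with $t^2$ a large multiple of $n$ to the set of differences, which has radius $o(1)$ and width $o(\sqrt n)$. For the second, use $\pp(\chi_m^2<cm)\le(ec)^{m/2}$ with $c$ small. For the third, use
\[
\pp\big(\chi_1^2>\theta\chi_m^2\big)\le\E e^{-\theta\chi_m^2/2}=(1+\theta)^{-m/2},
\]
valid for independent chi-square variables, with $\theta=e^{s+\epsilon}-1$.

Now normalize $b$ so that $\mu=\mu_{\tau,b}$ has $\|\mu\|_K^2+\zeta\|b\|^2=1$. The three bounds give
\[
\hat v(\mu)+\zeta\|b\|^2\ge c/2,\qquad |z(\mu)|/\sqrt n\le\{(e^{s+\epsilon}-1)\hat v(\mu)\}^{1/2}+o(1).
\]
Put $U_\tau=\log(1+\hat Q_\tau/n)$. By \eqref{eq:var}, w.h.p.\ we have for all $\tau$
\begin{equation}\label{eq:unif}
\hat D_\tau\ge D_\tau-Cp,\qquad U_\tau\le s+2\epsilon .
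\end{equation}

\emph{Step 5: integration.} For fixed distinct interior knots, $K_\tau$ is nonsingular by Lemma~\ref{le:eig}(i). By Hotelling's distribution, $(1+Z_\tau'\hat C_\tau^{-1}Z_\tau/m)^{-1}$ has the law $\mathrm{Beta}(\frac{n-p}2,\frac p2)$, and this variable is at most $e^{-U_\tau}$. So, with $\mathrm B$ the beta function,
\[
\E e^{(n-p-2)U_\tau/2}\le\mathrm B(1,\tfrac p2)\big/\mathrm B(\tfrac{n-p}2,\tfrac p2)=e^{o(n)}.
\]
By \eqref{eq:mass} and Markov's inequality, w.h.p.\ the prior integral of $e^{(n-p-2)U_\tau/2}$ over each type is at most $e^{-A+\epsilon n}$. Now write
\[
\hat L_\tau=\exp\Big\{\frac n2(e^{U_\tau}-1-U_\tau)+\frac{p+2}2U_\tau-\frac{\hat D_\tau}2\Big\}\,e^{(n-p-2)U_\tau/2}.
\]
By \eqref{eq:Dlow}, \eqref{eq:unif} and then \eqref{eq:AS}, the logarithm of the prior integral of $\hat L_\tau$ over a type is at most
\begin{equation}\label{eq:type}
\frac n2(e^s-1-s)-\nu p\Gamma-(1-\nu)A+C\epsilon n\le n\Big\{-\nu u+\frac{g(s)}2+C\epsilon\Big\},
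\end{equation}
where $g(s)=e^s-1-(2-\nu)s$. The function $g$ is convex and $g(0)=0$, so its maximum on $[0,u]$ is $[g(u)]_+$. Summing over the $e^{o(n)}$ types proves the uniform upper bound.
\end{proof}

\subsubsection{Proof of the Lower Bound in Theorem~\ref{th:limit}}

\begin{proof}
By Lemma~\ref{le:eig}(ii), for $p/2\le p'\le p$ the largest $p'$ eigenvalues of $K_\tau$ contribute to $D_\tau$ at most
\begin{equation}\label{eq:top}
\sum_{i\le p'}\log(1+Cnpi^{-\alpha})=(1-2\nu)p'\log n+o(n).
\end{equation}
Taking $p'=p$ gives $D_\tau\le2\nu un+o(n)$. Since $\hat Q_\tau\ge0$, \eqref{eq:det} and Fubini's theorem yield $n^{-1}\log\hat B_{n,p}\ge-\nu u-o_\pp(1)$. It remains to prove the lower bound $\frac12\{e^u-1-(2+\nu)u\}$.

\emph{Step 1: nearly independent increments.} Consider intervals of length at most $\delta$ whose consecutive gaps are at least $L\delta$, with $L\ge1$. Since $2-2\nu>1$, \ref{A1} and \ref{A3} show that the covariance matrix $\Sigma$ of the increments of $X$ over them satisfies
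\begin{equation}\label{eq:rows}
\Sigma_{ii}\le C\delta^{2\nu},\qquad \sum_{j\ne i}|\Sigma_{ij}|\le C\delta^{2\nu}L^{2\nu-2}.
\end{equation}
Let $q=\lfloor p/2\rfloor$, $h=(n^{-1}\log n)^{1/(2\nu)}$ and $N=\lfloor1/(2qh\log n)\rfloor$. Then $2q\log N/n=u+o(1)$. Place $qN$ intervals $[s,s+h]$ in $[1/4,3/4]$ with left endpoints spaced by $h\log n$, and divide them into $q$ groups of $N$. For the $i$-th interval of group $l$, let $\sigma_{li}$ be the standard deviation of the increment of $X$, and put $V_{li}=(W(s+h)-W(s))/\sigma_{li}$.

By Lemma~\ref{le:eig}(i), $\sigma_{li}\ge ch^\nu$. So by \eqref{eq:rows} the correlation matrix of the increments is within some $\epsilon_n\to0$ of the identity in operator norm. On an extended probability space we can therefore write
\[
V_{li}=\sqrt{1-\epsilon_n}\,\xi_{li}+E_{li}.
\]
Here the $\xi_{li}$ are independent standard Gaussian vectors in $\R^n$. The centered array $(E_{li})$ is independent of them, and each of its $n$ coordinates has covariance matrix at most $2\epsilon_nI$.

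\emph{Step 2: greedy selection.} We use the successive approximation scheme of \citet{vst}, and include the short analysis that we need. Start from $R_0=\sqrt n\,e_0$. For $l=1,\dots,q$, let $i_l$ maximize $\xi_{li}'R_{l-1}$, and set
\[
c_l=\|R_{l-1}\|\sqrt{2\log N}/n,\qquad R_l=R_{l-1}-c_l\xi_{li_l}.
\]
Then $\|R_l\|^2=(1-\Delta_l)\|R_{l-1}\|^2$, where the $\Delta_l$ are independent copies of
\[
\frac{2G\sqrt{2\log N}}n-\frac{2\log N\,(G^2+\chi_{n-1}^2)}{n^2}
\]
and $G$ is the maximum of $N$ independent standard normal variables. We have $\E G\sim\sqrt{2\log N}$ and $\E G^4=O(\log^2N)$. So $\E\Delta_l\sim2\log N/n$ and $\E\Delta_l^2=O(n^{-2}\log^2n)$, whence $\sum_l\Delta_l=u+o_\pp(1)$. It follows that $\|R_q\|^2\le n(e^{-u}+o_\pp(1))$. Also $\E\|R_l\|^2\le n$, so $\E\sum_lc_l^2=O(1)$.

The selection is independent of $(E_{li})$, so $\E\|\sum_lc_lE_{li_l}\|^2=o(n)$. Write $[s_l,s_l+h]$ for the selected intervals and $\sigma_l=\sigma_{li_l}$. Then the function $\mu_0=\sum_l(c_l/\sigma_l)\{K(s_l+h,\cdot)-K(s_l,\cdot)\}$ satisfies
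\begin{equation}\label{eq:fit}
\|n^{-1/2}W[\mu_0]-e_0\|\le e^{-u/2}+o_\pp(1).
\end{equation}

\emph{Step 3: a neighborhood of the selected knots.} To each of the $N^q$ possible selections attach a \emph{box}. It consists of the $\tau$ with one knot within distance $h/\log n$ to the right of each of the $2q$ endpoints, and one further knot in $[0,1/8]$ if $p$ is odd. Its prior mass is at least
\[
p!\,(h/\log n)^p=e^{-un+o(n)}.
\]
Call a point $\tau$ of the box \emph{good} if $\|W[\mu]\|^2\le C_2n\|\mu\|_K^2$ for all $\mu$ in the span of the sections at $\tau$ and at the $2q$ endpoints. By (F3), a given $\tau$ fails to be good with probability at most $\exp\{-(\sqrt{C_2}-2)^2n/2\}$. There are $e^{O(n)}$ boxes. So for large $C_2$, Markov's inequality shows that w.h.p.\ at least half of every box is good.

Let $\tau$ be a good point of the selected box. Define $\mu=\mu_{\tau,b}$ by moving the knots of $\mu_0$ to $\tau$, giving coefficient zero to the further knot. Then $\zeta\|b\|^2\le C\sum_lc_l^2/\log n=o_\pp(1)$. Applying \eqref{eq:rows} separately to the left and right endpoints gives
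\[
\|\mu-\mu_0\|_K^2\le C(\log n)^{-2\nu}\sum_lc_l^2=o_\pp(1).
\]
So \eqref{eq:fit} holds for $\mu$ as well, uniformly over the good points. A vector within distance $d<1$ of $e_0$ has zeroth coordinate at least $1-d$, and the sine of its angle with $e_0$ is at most $d$. Hence \eqref{eq:var} gives $\hat Q_\tau\ge n(e^u-1-o_\pp(1))$.

Goodness also gives $\hat C_\tau\preceq2C_2K_\tau$, so $\hat D_\tau\le D_\tau+Cp$. On the span of the $q$ within-pair differences, $K_\tau$ has trace at most $Cqh^{2\nu}$. Its $q$ smallest eigenvalues therefore contribute at most $q\log(1+C\log n)=o(n)$ to $D_\tau$. With \eqref{eq:top} for $p'=p-q$, we get $\hat D_\tau\le\nu un+o(n)$. Integrating over the good half of the box,
\[
n^{-1}\log\hat B_{n,p}\ge\tfrac12(e^u-1)-\tfrac12\nu u-u-o_\pp(1).\qedhere
\]
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:pairs}}

\begin{proof}
The posterior has density $\hat L_\tau/\hat B_{n,p}$ with respect to the prior. Fix $\delta\in(0,1)$. Since $g$ is convex and $g(u)>0=g(0)$, its maximum on $[0,(1-\delta)u]$ is less than $g(u)$. By \eqref{eq:type} and the lower bound, the types with $2S<(1-\delta)p\Gamma$ have vanishing posterior mass.

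For the remaining types, $\sum_{j\le p}|a_{j+1}-a_j|\ge2S-\Gamma\ge(1-\delta)p\Gamma-\Gamma$, and each term is at most $\Gamma$. So all but $\sqrt\delta\,p+O(1)$ of the terms are at least $(1-\sqrt\delta)\Gamma$. If $\delta$ is small enough, the corresponding knots are paired.
\end{proof}

\subsection{Exact Limits for Smooth Curves}

\subsubsection{Proof of Theorem~\ref{th:limit} for $\nu>1/2$}

\begin{proof}
Let $p\sim xn^{2\nu}$, let $u$ be as in \eqref{eq:smooth}, and define the $n\times n$ matrices
\[
M_\tau=I+\frac{n\eta^2}m\sum_{j=1}^pW(t_j)W(t_j)',\qquad M=\E_\tau M_\tau .
\]
A superscript $\circ$ denotes deletion of row and column $0$. The variational formula for ridge regression and Sylvester's determinant identity give
\begin{equation}\label{eq:dual}
\hat Q_\tau=m\Big(\min_{v_0=1}v'M_\tau v-1\Big),\qquad \hat D_\tau=\log\det M_\tau^\circ .
\end{equation}
Define $\bar Q$ and $\bar D$ by the same formulas with $M$ in place of $M_\tau$.

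\emph{Step 1: limits of $\bar Q$ and $\bar D$.} By the Karhunen--Lo\`eve expansion, $M=I+G$ with $G=m^{-1}\sum_i\ell_ig_ig_i'$. Here the $g_i$ are independent standard Gaussian vectors and $\ell_i=n\eta^2p\lambda_i$. For $t\in(0,1]$ put $s_n(t)=n^{-1}\tr(I+tG)^{-1}$.

Deleting the terms with $i\le\epsilon n$ changes $s_n(t)$ by at most $\epsilon$. Deleting those with $i>n/\epsilon$ changes it by at most their normalized trace, whose mean is $O(\epsilon^{2\nu})$. For the remaining terms, $\ell_i\sim\eta^2\kappa x(n/i)^\alpha$ uniformly. Apply (F5), let $\epsilon\to0$, and use $\int_0^\infty(1+y^\alpha)^{-1}dy=(\pi/\alpha)/\sin(\pi/\alpha)$. We find that $s_n(t)$ converges in probability to the solution $s=s(t)$ of
\[
1-s=(ts\eta^2\kappa x)^{1/\alpha}\frac{\pi/\alpha}{\sin(\pi/\alpha)}.
\]
In particular $s(1)=e^{-u}$. The law of $M$ is invariant under orthogonal conjugation and $0\preceq M^{-1}\preceq I$, so also $(M^{-1})_{00}\to e^{-u}$ in probability.

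Next, $n^{-1}\log\det M=\int_0^1(1-s_n(t))\,dt/t$. The integral over $[0,t_0]$ equals $n^{-1}\log\det(I+t_0G)$, whose mean is at most $n^{-1}\sum_i\log(1+2t_0\ell_i)\le Ct_0^{1/\alpha}$. So we may pass to the limit under the integral. Since $dt/t=-\alpha\,ds/(1-s)-ds/s$, the limit is $u+2\nu(1-e^{-u})$. Finally, $1+\bar Q/m=1/(M^{-1})_{00}$ and $\det M^\circ=(M^{-1})_{00}\det M$. Therefore, in probability,
\begin{equation}\label{eq:bars}
\bar Q/n\to e^u-1,\qquad \bar D/n\to u+2\nu(1-e^{-u}).
\end{equation}
It remains to show that $\log\hat B_{n,p}=(\bar Q-\bar D)/2+o_\pp(n)$.

\emph{Step 2: a leverage bound and the lower bound.} For $t$ in an $n$-cell $I$, let $f_t$ be the kernel at $t$ of the $L^2(I)$ projection onto the polynomials of degree less than $r$. Then $\|f_t\|_{L^1}\le C$ and $\|f_t\|_{L^2}^2\le Cn$. By \ref{A1}, the Gaussian seminorm $\sup_{t\in I}|X(t)-\int f_tX|$ is sub-Gaussian with scale $Cn^{-\nu}$. By Bernstein's inequality and a union bound over the cells, the event
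\[
\mathcal G=\Big\{\sup_t\Big\|W(t)-\int f_tW\Big\|^2\le Cn^{1-2\nu},\ \ \sup_t\|W(t)\|\le n\Big\}
\]
holds w.h.p. For every $v\in\R^n$ we have $\|v\|^2\le v'Mv$ and $\|v'W\|_{L^2}^2\le Cn^{-2\nu}v'Mv$. So on $\mathcal G$ we have $(v'W(t))^2\le Cn^{1-2\nu}v'Mv$, that is,
\begin{equation}\label{eq:lev}
\sup_tW(t)'M^{-1}W(t)\le Cn^{1-2\nu}.
\end{equation}

Condition on data in $\mathcal G$, and let $k\le p$ satisfy $k/(n\log n)\to\infty$. The matrix
\[
M^{(k)}=I+\frac pk\,\frac{n\eta^2}m\sum_{j=1}^kW(t_j)W(t_j)'
\]
has prior mean $M$. By \eqref{eq:lev}, $M^{-1/2}M^{(k)}M^{-1/2}$ is a sum of $k$ independent terms of norm at most $Cn/k$. By (F4), for each $\epsilon>0$,
\begin{equation}\label{eq:chern}
(1-\epsilon)M\preceq M^{(k)}\preceq(1+\epsilon)M\quad\text{with prior probability }1-o(1).
\end{equation}
With $k=p$, \eqref{eq:dual} and \eqref{eq:chern} give $\log\hat B_{n,p}\ge(\bar Q-\bar D)/2-o_\pp(n)$.

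\emph{Step 3: small values of $\hat D_\tau$ are negligible.} Form $J=\lceil(p/n)^{3/4}\rceil$ disjoint blocks of $k=\lfloor p/J\rfloor$ knots. For a block $B$, let $M_B=I+J(n\eta^2/m)\sum_{j\in B}W(t_j)W(t_j)'$. By concavity,
\[
\hat D_\tau\ge F(\tau):=J^{-1}\sum_B\log\det M_B^\circ .
\]
Each term is nonnegative and $Jk/p\to1$, so \eqref{eq:chern} gives $\E_\tau F\ge\bar D-o_\pp(n)$. On $\mathcal G$, moving one knot changes $F$ by at most $C\log n/J$. By McDiarmid's inequality, w.h.p.\ the set $\{\tau:\hat D_\tau<\bar D-\epsilon n\}$ has prior mass at most
\[
\exp\{-c\epsilon^2n\sqrt{p/n}/\log^2n\}.
\]
Here $p/n$ grows like a positive power of $n$, while $\hat L_\tau\le e^{Cn}$ by Theorem~\ref{th:large}(i). So for any constant $C'$, this set contributes less than $e^{-C'n}$ to $\hat B_{n,p}$ w.h.p.

\emph{Step 4: the exponential moment of $\hat Q_\tau$.} The minimizer that defines $\bar Q$ is $v=M^{-1}e_0/(M^{-1})_{00}$. Put $f(t)=n\eta^2(v'W(t))^2/2$. Using this $v$ in \eqref{eq:dual},
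\[
\E_\tau e^{\hat Q_\tau/2}\le e^{m(\|v\|^2-1)/2}\Big(\int e^f\Big)^p\le\exp\Big\{\frac{\bar Q}2+p\int(e^f-1-f)\Big\}.
\]
W.h.p.\ $f\le C\xi^2$, where $\xi(t)=\sqrt n\,(M^{-1}W(t))_0$. The event $\mathcal G$ is invariant under rotations of $\R^n$, and hence so is the law of $\mathbf 1_{\mathcal G}M^{-1}W(t)$. By \eqref{eq:lev}, this vector has squared norm at most $Cn^{1-2\nu}$. Therefore $\E[\xi(t)^{2j};\mathcal G]\le(2j-1)!!\,(Cn^{1-2\nu})^j$ for all $j$. Summing the exponential series gives
\[
p\int(e^f-1-f)=O_\pp(pn^{2-4\nu})=O_\pp(n^{2-2\nu})=o_\pp(n).
\]
Together with Step 3, this gives $\log\hat B_{n,p}\le(\bar Q-\bar D)/2+o_\pp(n)$.

\emph{Step 5: uniformity.} By \eqref{eq:dual}, both $\hat Q_\tau$ and $\hat D_\tau$ increase when a knot is added. So all $p\in[p_1,p_2]$ can be treated at once, by applying Step 3 to the first $p_1$ knots and Step 4 with $p_2$ knots. The limits in \eqref{eq:bars} are continuous in $x$, so a fine finite partition of $[x_0,x_1]$ gives the uniform upper bound.
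\end{proof}

\subsection{Consequences for the Prior and for Shrinkage}

\subsubsection{Proof of Corollary~\ref{co:cap}}

\begin{proof}
Below the threshold, Theorem~\ref{th:small} handles $p\le c_0p_n^*$. By Theorem~\ref{th:limit}, the remaining $\hat B_{n,p}$ are uniformly exponentially small w.h.p.

Above the threshold we argue along subsequences. If $P_n$ is in the range of Theorem~\ref{th:large}(ii), the single term $\hat B_{n,P_n}/P_n$ diverges. Otherwise $P_n$ is at most polynomial in $n$, and the term with $p=\lceil xp_n^*\rceil$ diverges for $x$ slightly above $x^*$. The case $\nu=1/2$ needs only Theorems~\ref{th:small} and~\ref{th:large}(ii).
\end{proof}

\subsubsection{Proof of Corollary~\ref{co:tail}}

\begin{proof}
(i) In each case, for large $n$ and all $p>c_0p_n^*$, the bound of Theorem~\ref{th:large}(i) is at most $h(p)/2$. These dimensions contribute at most $\sum_{p>c_0p_n^*}e^{-h(p)/2}\to0$, and Theorem~\ref{th:small} handles the others.

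(ii) Apply Theorem~\ref{th:large}(ii) with $p=\lceil Cn\rceil$.

(iii) Fix $n$, and take a sequence of dimensions along which $h(p)/p\to0$. By the reverse Fatou lemma, with probability at least $1-Ce^{-cn}$ the event in Theorem~\ref{th:large}(ii) occurs for infinitely many of them. The series defining $\BF$ then diverges.

For a Poisson prior $h(p)\sim p\log p$, so (i) applies if $\nu\ge1/2$ and (ii) applies if $\nu<1/2$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{pr:oas}}

\begin{proof}
By the law of large numbers, $n\hat\rho$ converges in probability to a constant, and $n\hat\rho\tr(\hat C)$ converges to some $\omega>0$. Define $\eta_1^{-2}=\eta^{-2}+\omega/2$ and $\eta_2^{-2}=\eta^{-2}+2\omega$. Displaying the dependence of the unshrunk quantities on $\eta$, w.h.p.\ we have for all $\tau$
\[
(1-\hat\rho)\hat\Lambda_\tau(\eta_1)\preceq\hat\Lambda_\tau^{\mathrm{OAS}}\preceq\hat\Lambda_\tau(\eta_2).
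\]
By \eqref{eq:L}, this implies
\[
(\eta_2/\eta)^p\hat L_\tau(\eta_2)\le\hat L_\tau^{\mathrm{OAS}}\le(\eta_1/\eta)^p(1-\hat\rho)^{-p/2}e^{\hat\rho\hat Q_\tau(\eta_1)}\hat L_\tau(\eta_1).
\]
The proof of Theorem~\ref{th:large}(i) gives $\hat\rho\hat Q_\tau(\eta_1)\le C(1+pn^{-2\nu})$ w.h.p. Since $\eta_1<\eta$, we conclude that w.h.p., for all $p$,
\[
e^{-Cp}\hat B_{n,p}(\eta_2)\le\hat B_{n,p}^{\mathrm{OAS}}\le Ce^{-cp}\hat B_{n,p}(\eta_1).
\]
If $\nu>1/2$, Corollary~\ref{co:tail}(i) for a geometric prior gives $\sum_p\hat B_{n,p}^{\mathrm{OAS}}\to0$ in probability.

If $\nu<1/2$, Theorem~\ref{th:small} carries over directly. Theorem~\ref{th:large} carries over because $n^{1-2\nu}\to\infty$. Theorem~\ref{th:limit} carries over because $p=o(n)$ there and \eqref{eq:rough} does not involve $\eta$. The two corollaries follow as before.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bai and Saranadasa(1996)]{bai}
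Z.~Bai and H.~Saranadasa. Effect of high dimension: by an example of a two sample problem. \emph{Statistica Sinica}, 6:311--329, 1996.

\bibitem[Berger et~al.(2003)]{berger}
J.~O. Berger, J.~K. Ghosh, and N.~Mukhopadhyay. Approximations and consistency of Bayes factors as model dimension grows. \emph{Journal of Statistical Planning and Inference}, 112:241--258, 2003.

\bibitem[Berrendero et~al.(2026)]{bcc}
J.~R. Berrendero, A.~Co\'in, and A.~Cuevas. A Bayesian one-sample test for the mean of functional data. arXiv:2610.05512, 2026.

\bibitem[Bronski(2003)]{bronski}
J.~C. Bronski. Small ball constants and tight eigenvalue asymptotics for fractional Brownian motions. \emph{Journal of Theoretical Probability}, 16:87--100, 2003.

\bibitem[Chen et~al.(2011)]{chen}
L.~S. Chen, D.~Paul, R.~L. Prentice, and P.~Wang. A regularized Hotelling's $T^2$ test for pathway analysis in proteomic studies. \emph{Journal of the American Statistical Association}, 106:1345--1360, 2011.

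\bibitem[Fan et~al.(2018)]{fan}
J.~Fan, Q.-M. Shao, and W.-X. Zhou. Are discoveries spurious? Distributions of maximum spurious correlations and their applications. \emph{The Annals of Statistics}, 46:989--1017, 2018.

\bibitem[Kuelbs and Li(1993)]{kuelbs}
J.~Kuelbs and W.~V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{Journal of Functional Analysis}, 116:133--157, 1993.

\bibitem[Lee et~al.(2021)]{lee}
K.~Lee, K.~You, and L.~Lin. Bayesian optimal two-sample tests in high-dimension. arXiv:2112.02580, 2021.

\bibitem[Liaw et~al.(2017)]{liaw}
C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017. Numbering as in arXiv:1603.00897.

\bibitem[Marchenko and Pastur(1967)]{mp}
V.~A. Marchenko and L.~A. Pastur. Distribution of eigenvalues for some sets of random matrices. \emph{Mathematics of the USSR-Sbornik}, 1:457--483, 1967.

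\bibitem[Moreno et~al.(2010)]{moreno}
E.~Moreno, F.~J. Gir\'on, and G.~Casella. Consistency of objective Bayes factors as the model dimension grows. \emph{The Annals of Statistics}, 38:1937--1952, 2010.

\bibitem[Royen(2014)]{royen}
T.~Royen. A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. \emph{Far East Journal of Theoretical Statistics}, 48:139--145, 2014.

\bibitem[Tropp(2012)]{tropp}
J.~A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12:389--434, 2012.

\bibitem[Venkataramanan et~al.(2014)]{vst}
R.~Venkataramanan, T.~Sarkar, and S.~Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Transactions on Information Theory}, 60:3265--3278, 2014.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

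\bibitem[Widom(1963)]{widom}
H.~Widom. Asymptotic behavior of the eigenvalues of certain integral equations. \emph{Transactions of the American Mathematical Society}, 109:278--295, 1963.

\bibitem[Zoh et~al.(2018)]{zoh}
R.~S. Zoh, A.~Sarkar, R.~J. Carroll, and B.~K. Mallick. A powerful Bayesian test for equality of means in high dimensions. \emph{Journal of the American Statistical Association}, 113:1733--1741, 2018.

\end{thebibliography}

\end{document}
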